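# THE NONDOMINATED SET OF A MULTIOBJECTIVE ORIENTED MATROID PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *The* Multicriteria Simplex Method *of Yu and Zeleny can be run on signs of determinants alone. The theorem that makes it complete, the connectedness of the nondominated extreme points, is proved by moving a vector of real weights. We ask whether that theorem needs the weights, and show that it does not. In every feasible oriented matroid program, with any number of objectives, the nondominated set is empty or has the integral homology of a point. If the program is bounded, the set is nonempty and its extreme points are connected by nondominated edges.*

*The weights themselves are lost: we give a bounded uniform program with two objectives and a nondominated extreme point that is optimal for no weighting. For bounded uniform programs we also show that the nondominated set of two objectives is a path, and that shadows have the homology of spheres.*

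## 1. INTRODUCTION

Consider the problem of maximizing $l$ objectives $Cx$ over a nonempty compact set $\{x\in R^n \mid Ax\leqq b,\ x\geqq 0\}$. Let $N$ be its set of nondominated points and $N_{ex}$ the set of extreme points in $N$. Yu and Zeleny generate $N_{ex}$ by pivoting from the points already found and testing their neighbors. The method rests on the following results (Ref. 1, Theorems 1.1 and 5.3; see also Ref. 2).

**Theorem 1.1 (Yu and Zeleny).**

(i) A feasible point is in $N$ if and only if it maximizes $\lambda Cx$ for some $\lambda>0$.

(ii) The set $N_{ex}$ is connected under adjacency.

Part (ii) is deduced from (i) by following a line segment between two weight vectors. Yet the method never needs to know a weight. Feasibility, adjacency and dominance are all decided by signs of determinants. It is therefore natural to ask: *do the rules obeyed by these signs already force $N_{ex}$ to be connected?*

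The rules in question are the axioms of an *oriented matroid*. Programming with one objective in this setting goes back to Bland (see Ref. 3 and Chapter 10 of Ref. 4). Duality survives, but much of the geometry does not. Edmonds, Fukuda and Mandel found programs in which strictly improving pivots return to their starting point (Ref. 5–6). Fukuda, Moriyama and Okamoto raised a question like ours for the Holt–Klee theorem, and found that its dual form fails (Ref. 7).

Todd showed that parametric pivoting can be carried out in oriented matroids (Ref. 8–9). Following one path, however, does not exclude closed loops of nondominated edges elsewhere. We know of no earlier study of the nondominated set in this setting.

For real data, $N$ is known to be contractible (Ref. 10–11), and related complexes of bounded faces are collapsible (Ref. 12). Those proofs use real convexity. We shall use only composition and elimination of sign vectors. In Section 4 we prove that $N$ is empty or has the homology of a point, and deduce (ii) for every feasible bounded oriented matroid program. Section 5 gives further consequences. In Section 6 we show that (i) is false in this setting, so the classical proof could not have been adapted. We do not decide whether $N$ is always contractible.

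We use the following notation. A *sign vector* has entries in $\{+,0,-\}$. For sign vectors $x,y$:

(i) the *composition* $x\circ y$ has entry $x_e$ if $x_e\neq0$, and $y_e$ otherwise;

(ii) $x$ and $y$ *conflict* at $e$ if $x_e=-y_e\ne0$;

(iii) $x\preceq y$ if $x_e\in\{0,y_e\}$ for every $e$;

(iv) $x_I\geqq0$ means that $x_e\in\{0,+\}$ for every $e\in I$.

The homology of a set of sign vectors is that of the simplicial complex of its chains under $\preceq$. A complex is *acyclic* if all its reduced integral homology vanishes. The empty complex has $\tilde H_{-1}\ne0$, so an acyclic complex is nonempty and connected.

## 2. SIGN VECTORS AND MULTIOBJECTIVE PROGRAMS

Call a set $\mathcal C$ of sign vectors *convex* if it has the following two properties.

*Composition.* If $x,y\in\mathcal C$, then $x\circ y\in\mathcal C$.

*Elimination.* If $x,y\in\mathcal C$ conflict at $e$, then some $w\in\mathcal C$ has $w_e=0$ and agrees with $x\circ y$ wherever $x$ and $y$ do not conflict.

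Convexity is preserved when we delete coordinates. It is also preserved when we impose on a coordinate one of the conditions $=+$, $\geqq0$, $=0$, $\leqq0$, $=-$. An *oriented matroid* is a convex set $\mathcal L$ with $0\in\mathcal L=-\mathcal L$. Its members are called *covectors*.

A *program* is an oriented matroid whose coordinates consist of a set $E$ of constraints, one element $g$, and a set $F=\{f_1,\dots,f_l\}$ of objectives. The real problem of Section 1 gives the program formed by the sign vectors of

$$(x,\ tb-Ax;\ \ t;\ \ Cx),\qquad (x,t)\in R^{n+1}. \tag{1}$$

Let $\mathcal L'$ be obtained from $\mathcal L$ by deleting $F$. The *feasible region* is

$$X=\{x\in\mathcal L'\mid x_g=+,\ x_E\geqq0\}.$$

Its members are called *cells*. We assume throughout that $X\neq\varnothing$. The constraints *tight* at a cell $x$ form the set $I(x)=\{e\in E\mid x_e=0\}$.

A *direction* is a covector $d\in\mathcal L$ with $d_g=0$. It is *feasible at* $x$ if $d_{I(x)}\geqq0$, and *improving* if $d_F\geqq0$ and $d_F\ne0$. Given a set $\Omega$ of directions, put

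$$N(\Omega)=\{x\in X\mid \text{no } d\in\Omega \text{ is feasible at } x\}. \tag{2}$$

If $x\in N(\Omega)$, then every cell below $x$ is in $N(\Omega)$. The *nondominated set* $N$ is $N(\Omega)$ for the set $\Omega$ of improving directions. This $\Omega$ is convex, because two improving directions never conflict on $F\cup\{g\}$. In the case (1), the cells are the nonempty faces of the feasible polytope, and $N$ consists of the nondominated faces.

The program is *bounded* if $0$ is the only direction with $d_E\geqq0$. In that case every nonzero member of $\mathcal L'$ below a cell is a cell. The nonzero covectors of an oriented matroid form the face poset of a regular cell decomposition of a sphere (Ref. 4, Section 4.3). Hence $X$ is a regular cell complex and $N$ is a subcomplex. The cells of dimension 0 and 1 are the *extreme points* and the *edges*, and $N_{ex}$ is the set of extreme points in $N$.

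REMARK 2.1. Other convex sets $\Omega$ play the part of the domination cones of Ref. 1. For instance, the directions that are positive on all of $F$ define the weakly nondominated set.

## 3. AN INTERSECTION THEOREM FOR CONVEX SETS OF SIGN VECTORS

We begin with two known lemmas, whose short proofs we include. The first is the argument behind Helly's topological theorem (Ref. 13).

**Lemma 3.1.** Let $A,B,A_1,\dots,A_k$ be subcomplexes of a finite simplicial complex.

(i) If $A$ and $B$ are acyclic, then $A\cup B$ is acyclic if and only if $A\cap B$ is.

(ii) If every intersection of one or more of the $A_i$ is acyclic, so is $A_1\cup\dots\cup A_k$.

(iii) If every union of one or more of the $A_i$ is acyclic, so is $A_1\cap\dots\cap A_k$.

*Proof.* In (i), the Mayer–Vietoris sequence gives $\tilde H_j(A\cup B)\cong\tilde H_{j-1}(A\cap B)$.

For (iii), use induction on $k$. Put $A=A_1\cap\dots\cap A_{k-1}$ and $B=A_k$. Both $A$ and $A\cup B=\bigcap_{i<k}(A_i\cup A_k)$ are acyclic by induction, so (i) applies. Exchanging unions and intersections proves (ii). Q.E.D.

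Suppose that a coordinate $e$ takes both signs on a convex set $\mathcal C$. Write

$$\mathcal C^+=\{x\in\mathcal C\mid x_e\geqq0\},\quad \mathcal C^-=\{x\in\mathcal C\mid x_e\leqq0\},\quad \mathcal C^0=\mathcal C^+\cap\mathcal C^-. \tag{3}$$

These three sets are convex and smaller than $\mathcal C$. By elimination they are nonempty. This splitting, and the next lemma, appear in the work of Bandelt, Chepoi and Knauer on complexes of oriented matroids (Ref. 14).

**Lemma 3.2.** A nonempty convex set $\mathcal C$ is acyclic.

*Proof.* If no coordinate takes both signs, the composition of all members is a greatest element, and the complex of chains is a cone. Otherwise split $\mathcal C$ as in (3). Every chain lies in $\mathcal C^+$ or in $\mathcal C^-$. The claim follows from Lemma 3.1(i) by induction on $|\mathcal C|$. Q.E.D.

We now apply the splitting to directions, where the classical argument would divide the space of weights. Let $K$ be a finite simplicial complex with subcomplexes $K_e$, $e\in E$. For a sign vector $d$ whose coordinates include $E$, and for a nonempty set $\Omega$ of such vectors, define

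$$V(d)=\bigcup\{K_e\mid e\in E,\ d_e=-\},\qquad V(\Omega)=\bigcap_{d\in\Omega}V(d). \tag{4}$$

**Theorem 3.1.** Let $\Omega$ be nonempty and convex. If $V(d)$ is acyclic for every $d\in\Omega$, then $V(\Omega)$ is acyclic.

*Proof.* We use induction on $|\Omega|$.

*Case 1.* No coordinate takes both signs on $\Omega$. Then $V(d)\cup V(d')=V(d\circ d')$ for all $d,d'\in\Omega$. Every union of the complexes $V(d)$ is therefore one of them, and Lemma 3.1(iii) applies.

*Case 2.* A coordinate $e$ takes both signs. Split $\Omega$ as in (3). Clearly

$$V(\Omega^+)\cap V(\Omega^-)=V(\Omega). \tag{5}$$

We claim that

$$V(\Omega^+)\cup V(\Omega^-)=V(\Omega^0). \tag{6}$$

The left side is contained in the right, because $\Omega^0\subset\Omega^\pm$. Conversely, let $\sigma$ be a simplex of $K$ outside the left side, and put $I=\{i\in E\mid\sigma\in K_i\}$. There are $d\in\Omega^+$ and $d'\in\Omega^-$ with $d_I\geqq0$ and $d'_I\geqq0$.

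If $d_e=0$ or $d'_e=0$, that vector lies in $\Omega^0$, and so $\sigma\notin V(\Omega^0)$. Otherwise eliminate $e$ between $d$ and $d'$. They do not conflict on $I$, so we obtain $w\in\Omega^0$ with $w_I\geqq0$. Again $\sigma\notin V(\Omega^0)$. This proves (6).

By induction $V(\Omega^+)$, $V(\Omega^-)$ and $V(\Omega^0)$ are acyclic. The theorem follows from (5), (6) and Lemma 3.1(i). Q.E.D.

## 4. ACYCLICITY OF $N$ AND CONNECTEDNESS OF $N_{ex}$

Return to a program. Let $K$ be the complex of chains of $X$, and let $K_e$ consist of the chains of cells with $x_e=0$. Then $V(d)$ is the complex of chains of the cells at which $d$ is not feasible. Hence $V(\Omega)$ is the complex of chains of $N(\Omega)$.

It remains to examine a single direction. For a polytope, $V(d)$ is the part of the boundary that is visible from far away in the direction $d$. The following lemma is a weak form of the shellability theorem for oriented matroid cells (Ref. 4, Section 4.3).

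**Lemma 4.1.** If $d$ is a direction and $S=\{e\in E\mid d_e=-\}$ is nonempty, then $V(d)$ is acyclic.

*Proof.* Drop the constraints in $S$, and put

$$P=\{x\in\mathcal L'\mid x_g=+,\ x_{E\setminus S}\geqq0\},\qquad R_e=\{x\in P\mid x_e\leqq0\}\quad(e\in S).$$

Choose $x^0\in X$, and compose the restriction of $d$ to $E\cup\{g\}$ with $x^0$. The result lies in every $R_e$. So all intersections of the $R_e$ are nonempty and convex, and they are acyclic by Lemma 3.2. The same holds for $P$ and $X$.

The sets $R_e$ and $X$ are closed downward in $P$. Their unions and intersections therefore correspond to those of their complexes of chains. By Lemma 3.1(ii), the set $R=\bigcup_{e\in S}R_e$ is acyclic. Finally,

$$X\cup R=P,\qquad X\cap R=\{x\in X\mid x_e=0\text{ for some }e\in S\}.$$

Lemma 3.1(i) now shows that $V(d)$ is acyclic. Q.E.D.

We can now state our main result.

**Theorem 4.1.** Consider an oriented matroid program with $X\ne\varnothing$, and a convex set $\Omega$ of directions.

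(i) If some $d\in\Omega$ has $d_E\geqq0$, then $N(\Omega)$ is empty.

(ii) Otherwise $N(\Omega)$ is acyclic.

In particular, the nondominated set $N$ is empty or acyclic.

*Proof.* In (i), the direction $d$ is feasible at every cell. In (ii), if $\Omega$ is empty, then $N(\Omega)=X$ and Lemma 3.2 applies. If $\Omega$ is nonempty, Lemma 4.1 verifies the hypothesis of Theorem 3.1. Q.E.D.

**Corollary 4.1.** In a feasible bounded program, $N_{ex}$ is nonempty, and any two of its points are joined by a path of nondominated edges. Moreover, if $N$ has $\nu_k$ cells of dimension $k$, then $\nu_0-\nu_1+\nu_2-\dots=1$.

*Proof.* An improving direction is nonzero, so boundedness excludes case (i). The complex of chains of $N$ is the barycentric subdivision of the regular cell complex $N$. Thus $N$ is nonempty, its 1-skeleton is connected, and its Euler characteristic is 1. Q.E.D.

REMARK 4.1. No nondegeneracy has been assumed. For $l=1$, Theorem 4.1 contains the known fact that a feasible program has an optimal solution unless it has an unbounded improving direction.

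REMARK 4.2. Corollary 4.1 shows that the search in Flow Diagram 1 of Ref. 1 finds all of $N_{ex}$ in every feasible bounded program. The steps of that method which use arithmetic are easily replaced.

- The test comparing step lengths (Theorem 3.1(iii) there) is a shortcut and can be omitted.
- The first point is obtained by maximizing the objectives lexicographically, instead of maximizing their sum.
- The nondominance subroutine becomes $l$ feasibility problems. The $k$th asks for a direction with $d_{I(x)}\geqq0$, $d_F\geqq0$ and $d_{f_k}=+$.

These subproblems are solved by finite pivot rules that use only signs (Ref. 3 and 15).

## 5. TWO OBJECTIVES, SHADOWS AND COMPLEMENTARITY

A program is *uniform* of dimension $n\geqq1$ if each nonzero covector has at most $n$ zeros, and each sign pattern on $n+1$ coordinates extends to a covector. For real data this means that any $n+1$ of the defining linear forms are independent. In a bounded uniform program, a cell of dimension $k$ has exactly $n-k$ tight constraints.

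**Theorem 5.1.** In a feasible bounded uniform program with two objectives, $N$ is a path, possibly a single point.

*Proof.* Let $x\in N_{ex}$ and $B=I(x)$. The directions, restricted to $B\cup F$, form a uniform oriented matroid of rank $n$ on $n+2$ elements. Oriented matroids of corank 2 are realizable (Ref. 4, Chapter 8). So these restrictions are the sign vectors of $(t,\sum_j t_jG_j)$, $t\in R^B$, for some nonzero, pairwise independent vectors $G_j\in R^2$.

By the real theorem of the alternative, a cell $y\succeq x$ is nondominated if and only if some $\lambda>0$ satisfies

$$\lambda G_j\leqq0\quad(j\in B),\qquad \lambda G_j=0\quad(j\in B\setminus I(y)).$$

At most one equality can hold at a given $\lambda$, so $y$ has dimension at most 1. With $\lambda_1+\lambda_2=1$, the inequalities define an interval, and an equality can hold only at one of its ends. Hence $x$ lies on at most two nondominated edges. Thus $N$ is an acyclic graph whose degrees are at most 2. Q.E.D.

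In particular, no closed loop consists of nondominated edges, even if the program has cycles of strictly improving pivots.

Next call a direction *strictly feasible* at $x$ if it is positive on all of $I(x)$. The $k$th *shadow* $S_k$ is the set of cells at which no direction vanishing on $f_1,\dots,f_k$ is strictly feasible. For real data, $S_k$ consists of the faces that the first $k$ objectives map into the boundary of the image polytope. An oriented matroid supplies no such image. Nevertheless we have

**Theorem 5.2.** In a feasible bounded uniform program of dimension $n$, the shadow $S_k$ has the integral homology of a $(k-1)$-sphere for $1\leqq k\leqq\min(l,n)$.

*Proof.* By uniformity, $S_0$ is empty. For $k\geqq1$, let $\Omega_+$ and $\Omega_-$ consist of the directions that vanish on $f_1,\dots,f_{k-1}$ and have sign $+$ and $-$ at $f_k$, respectively. These sets are convex, and they are nonempty since $k\leqq n$. By Theorem 4.1, $N(\Omega_+)$ and $N(\Omega_-)$ are acyclic. We make two observations about a cell $x$.

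(a) If some $d\in\Omega_\pm$ is feasible at $x$, then some member of the same set is strictly feasible. Indeed, compose $d$ with a covector that vanishes on $g,f_1,\dots,f_{k-1}$ and is positive on the other zeros of $d$.

(b) If a direction vanishing on $f_1,\dots,f_k$ is strictly feasible at $x$, then each of $\Omega_+$ and $\Omega_-$ contains a feasible direction. Indeed, compose it with any member of that set.

By (a), elimination of $f_k$, and (b), both sets contain a feasible direction exactly when $x\notin S_k$. By (a) and (b), at least one of them does exactly when $x\notin S_{k-1}$. Hence

$$N(\Omega_+)\cup N(\Omega_-)=S_k,\qquad N(\Omega_+)\cap N(\Omega_-)=S_{k-1}.$$

The Mayer–Vietoris sequence gives $\tilde H_j(S_k)\cong\tilde H_{j-1}(S_{k-1})$, and the result follows by induction. Q.E.D.

Theorem 3.1 also applies to the complementarity problems of Ref. 8. Let an oriented matroid have coordinates $p_1,q_1,\dots,p_n,q_n$ and $F$. Assume the *P-property*: every nonzero covector has opposite nonzero signs on some pair $p_i,q_i$.

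Label the pairs of opposite facets of an $n$-cube by $p_i,q_i$. Let $I$ be the set of facets containing a given face. Call that face *solvable* if no covector has $d_I\geqq0$, $d_F\geqq0$ and $d_F\ne0$. For a real P-matrix and $l$ right-hand sides, this says that the complementary cone of $I$ contains a positive combination of the right-hand sides.

**Theorem 5.3.** Under the P-property, the solvable faces form an acyclic subcomplex of the cube. In particular, the solvable complementary bases are connected by single principal pivots.

*Proof.* Let $K$ be the barycentric subdivision of the cube, and let the $K_e$ be its facets. Let $\Omega$ be the convex set of covectors with $d_F\geqq0$ and $d_F\neq0$. If $\Omega$ is empty, every face is solvable.

For $d\in\Omega$, the union $V(d)$ includes exactly one facet of some opposite pair. It deformation retracts onto that facet along the corresponding coordinate. Theorem 3.1 applies, and $V(\Omega)$ is the union of the solvable faces. Q.E.D.

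## 6. WEIGHTS AND AN EXAMPLE

A *weighting* of a program is an extension of its oriented matroid by one coordinate $h$, such that $d_h=+$ for every improving direction $d$. A cell is *optimal* for $h$ if no direction feasible at that cell has $d_h=+$. Such a cell is nondominated. For real data, every $\lambda C$ with $\lambda>0$ gives a weighting. Thus Theorem 1.1(i) would suggest that each nondominated cell is optimal for some weighting.

**Theorem 6.1.** There is a feasible bounded uniform program of dimension 4, with six constraints and two objectives, in which a nondominated extreme point is optimal for no weighting.

We start from a real problem with six ties and break them in a way that no real perturbation can. The pattern of ties is that of the Vámos matroid (Ref. 16), and the cycle below follows the idea of Ref. 5–6.

*Proof.* **The real problem.** Tableau 1 lists nine linear forms in $(x_1,\dots,x_4,t)$, in addition to the four coordinate forms which it leaves implicit: that is, the ground set consists of $x_1,\dots,x_4$ and the five rows shown. The constraints are $E=\{x_1,x_2,x_3,x_4,s_1,s_2\}$.

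| | $x_1$ | $x_2$ | $x_3$ | $x_4$ | $t$ |
|---|---|---|---|---|---|
| $s_1$ | −1 | −1 | −1 | 0 | 1 |
| $s_2$ | −1 | −1 | 0 | −1 | $\sqrt2$ |
| $g$ | 0 | 0 | 0 | 0 | 1 |
| $f_1$ | 3 | 2 | 1 | −1 | $\sqrt3$ |
| $f_2$ | −4 | −3 | −1 | 1 | $\sqrt5$ |

TABLEAU 1

Arrange the eight forms other than $g$ in four *pairs*:

$$\{x_1,x_2\},\quad\{x_3,s_1\},\quad\{x_4,s_2\},\quad\{f_1,f_2\}.$$

First set $t=0$. Each pair then sums to $\pm w$, where $w=x_1+x_2$. Modulo $w$ the pairs become $\pm x_1$, $\pm x_3$, $\pm x_4$ and $\pm(x_1+x_3-x_4)$, and any three of these are independent.

It follows that two pairs are dependent. One pair together with members of two other pairs is independent. One member from each pair is also independent: up to sign the four forms are $f_1+\epsilon_0w$, $x_1-\epsilon_1w$, $x_3+\epsilon_2w$, $x_4+\epsilon_3w$ with $\epsilon_i\in\{0,1\}$, and

$$(f_1+\epsilon_0w)-(x_1-\epsilon_1w)-(x_3+\epsilon_2w)+(x_4+\epsilon_3w)=(2+\epsilon_0+\epsilon_1-\epsilon_2+\epsilon_3)\,w\ne0 .$$

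Now restore $t$. Any five of the eight forms satisfy, at $t=0$, just one linear relation. It is rational and involves one of $s_1,s_2,f_1,f_2$. Since $1,\sqrt2,\sqrt3,\sqrt5$ are rationally independent, the five forms are independent.

So exactly six of the $5\times5$ determinants vanish, namely those of $g$ and two pairs.

**Breaking the ties.** Give these six determinants arbitrary nonzero signs, which we call the *free signs*. Keep the signs of all the others.

An alternating sign function without zeros defines a uniform oriented matroid if, in each three-term Grassmann–Plücker relation, both signs occur among the terms (Ref. 4, Section 3.6). In such a relation, determinants from different terms differ in just one element. Any two of our six differ in at least two. Hence at most one term contains a free sign, and in that case the other two terms have opposite signs. Every choice of the free signs therefore gives a uniform program.

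Write $\chi(a,b,c,e)$ for the sign assigned to $(a,b,c,e,g)$. The minimal nonzero directions are the vectors $\pm\chi(T,\cdot)$, where $T$ is a triple of forms other than $g$. Turning the free entries of such a vector back to zero gives the sign vector of a nonzero real direction. Since the real feasible set is compact, none of these vectors is nonnegative on $E$. Thus the program is bounded.

The origin, where $x_1,\dots,x_4$ are tight, remains an extreme point, because its signs involve no free sign.

**The origin is nondominated.** The directions have a circuit on $\{x_1,x_2,x_3,f_1,f_2\}$, whose signs are given by Cramer's rule. At $t=0$ we have $x_1+x_2+f_1+f_2=0$, so those four elements receive the same sign. The sign of $x_3$ is determined by the free sign $\chi(x_1,x_2,f_1,f_2)$. Choose it so that all five agree.

By the orthogonality of circuits and covectors, no direction is nonnegative and nonzero on these five elements. Hence no improving direction is feasible at the origin.

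**A cycle of directions.** Put $(c_1,\dots,c_6)=(x_1,x_2,x_3,s_1,s_2,x_4)$, with indices modulo 6. Define two families of directions:

- $y^i$ vanishes on $c_{i-1},c_i,c_{i+1}$ and is positive at $f_1$;
- $u^i$ vanishes on $c_i,c_{i+1},f_1$ and is positive at $f_2$.

Each $u^i$ is improving. From Tableau 1 we read $y^1_{x_3}=+$ and $y^2_{x_4}=-$, and neither entry involves a free sign. So both $y^1$ and $-y^2$ are feasible at the origin.

Let $h$ be any weighting. It does not raise the rank of the directions, since otherwise an improving direction would occur with both signs at $h$. Thus $y^i$ and $u^i$ extend uniquely to $h$. The extended directions vanishing on $c_i,c_{i+1}$ form an oriented matroid of rank 2, which can be realized in a plane. In that plane, vectors representing our directions satisfy

$$y^{i+1}=\alpha_iy^i+\beta_iu^i. \tag{7}$$

The coordinate $f_1$ shows that $\alpha_i>0$. Write $c=(c_i,c_{i+1})$, $a=c_{i-1}$ and $b=c_{i+2}$. Since $y^i_a=0$, the coordinate $a$ gives

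$$\operatorname{sign}\beta_i=y^{i+1}_a\,u^i_a=\chi(c,b,a)\,\chi(c,b,f_1)\,\chi(c,f_1,a)\,\chi(c,f_1,f_2). \tag{8}$$

This expression does not depend on $h$, and exactly one of its factors is free. It is the last factor when $i$ is odd, and the first when $i$ is even. The six values of $i$ use the six different free signs.

The free sign for $i=1$ has already been chosen. Choose the other five so that all six expressions (8) agree.

Suppose that their common sign is $+$. Since $u^i_h=+$, equation (7) shows that $y^i_h\geqq0$ implies $y^{i+1}_h=+$. If the common sign is $-$, then $y^{i+1}_h\geqq0$ implies $y^i_h=+$. In either case, going round the cycle shows that all six $y^i_h$ have the same nonzero sign.

One of the feasible directions $y^1$ and $-y^2$ is therefore positive at $h$. Hence the origin is not optimal for $h$. Q.E.D.

REMARK 6.1. The proof of Theorem 5.1 attaches an interval of real weights to each nondominated extreme point, using only its own tableau. Theorem 6.1 shows that such a local weight need not extend to the whole program.

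## 7. CONCLUSIONS

The two parts of Theorem 1.1 are of different natures. The description of nondominated points by weights depends on real arithmetic and fails for oriented matroids. Connectedness follows from composition and elimination alone, as part of the stronger statement that a nonempty nondominated set is acyclic. Consequently the Multicriteria Simplex Method, in the form of Remark 4.2, is complete for every feasible bounded oriented matroid program.

Two questions remain open. The first is whether a nonempty $N$ is always contractible, as it is for real data. Our argument passes from a union to an intersection, and that step gives no control of the fundamental group. The second is whether, in a bounded uniform program, every point of $N_{ex}$ is joined to the optimum of $f_1$ by nondominated edges along which $f_1$ increases.

## REFERENCES

[1] YU P. L. and ZELENY M., « The techniques of linear multiobjective programming », *R.A.I.R.O.*, Vol. 8, No. V-3, 1974, pp. 51–71.

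[2] YU P. L. and ZELENY M., « The set of all nondominated solutions in linear cases and a multicriteria simplex method », *J. Math. Anal. Appl.*, Vol. 49, 1975, pp. 430–468.

[3] BLAND R. G., « A combinatorial abstraction of linear programming », *J. Combin. Theory Ser. B*, Vol. 23, 1977, pp. 33–57.

[4] BJÖRNER A., LAS VERGNAS M., STURMFELS B., WHITE N. and ZIEGLER G. M., *Oriented Matroids*, 2nd ed., Cambridge University Press, 1999.

[5] FUKUDA K., *Oriented Matroid Programming*, Ph.D. thesis, University of Waterloo, 1982.

[6] MANDEL A., *Topology of Oriented Matroids*, Ph.D. thesis (supervised by J. Edmonds), University of Waterloo, 1982.

[7] FUKUDA K., MORIYAMA S. and OKAMOTO Y., « The Holt–Klee condition for oriented matroids », *European J. Combin.*, Vol. 30, 2009; arXiv:math/0612073.

[8] TODD M. J., « Complementarity in oriented matroids », *SIAM J. Algebraic Discrete Methods*, Vol. 5, 1984, pp. 467–485.

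[9] TODD M. J., « Linear and quadratic programming in oriented matroids », *J. Combin. Theory Ser. B*, Vol. 39, 1985, pp. 105–133.

[10] PELEG B., « Topological properties of the efficient point set », *Proc. Amer. Math. Soc.*, Vol. 35, 1972, pp. 531–536.

[11] LUC D. T., « Structure of the efficient point set », *Proc. Amer. Math. Soc.*, Vol. 95, 1985, pp. 433–440.

[12] BALLA G., JOSWIG M. and WEIS L., *Shellings of Unbounded Polyhedra*, arXiv:2506.07241, 2025.

[13] HELLY E., « Über Systeme von abgeschlossenen Mengen mit gemeinschaftlichen Punkten », *Monatsh. Math. Phys.*, Vol. 37, 1930, pp. 281–302.

[14] BANDELT H.-J., CHEPOI V. and KNAUER K., « COMs: complexes of oriented matroids », *J. Combin. Theory Ser. A*, Vol. 156, 2018, pp. 195–237.

[15] TERLAKY T., « A finite crisscross method for oriented matroids », *J. Combin. Theory Ser. B*, Vol. 42, 1987, pp. 319–327.

[16] BLAND R. G. and LAS VERGNAS M., « Orientability of matroids », *J. Combin. Theory Ser. B*, Vol. 24, 1978, pp. 94–123.
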